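# Position-Aware MNL Bandits: Near-Optimal Regret with Unknown Position Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer places some of its $L$ items in $K$ positions on a page. A customer buys at most one of them according to the *multinomial logit (MNL) model*, where the weight of a displayed item is its attraction times the effect of its position. We study how to maximize the revenue from $n$ customers when neither factor is known. The best known regret bounds are $\tilde O(\sqrt{KLn})$ and $\Omega(\sqrt{Ln})$, and Chen et al. (2026) left the gap as an open problem. We close it up to logarithmic factors. Our algorithm, `mnlSort`, has regret $O(\sqrt{Lf^*n}\,\log^{5/2}(Ln))$, where $f^*\le 1$ is the optimal revenue per customer, and a lower bound matches this up to the logarithm. The algorithm needs neither the order of the positions nor any bound on the weights. It never estimates the position effects. It only sorts the items and the positions, and we analyze it by decomposing the regret over pairs of prefixes of the two rankings.

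## 1. Introduction

The sales of an item depend on where it is shown and on what is shown next to it. The MNL model with multiplicative position effects captures both influences (Abeliuk et al., 2016). Online learning in this model is well understood when the position effects are given: the minimax regret is $\tilde\Theta(\sqrt{Ln})$ (Chen et al., 2026). When they are not given, the best algorithm ignores the product structure and learns all $KL$ item-position weights separately. Its regret is $\tilde O(\sqrt{KLn})$. Chen et al. (2026, Table 1 and Section 7) leave open whether the factor $\sqrt K$ is necessary.

We show that it is not. Our starting point is an idea that Katariya et al. (2016) developed for the dependent click model. The best list in that model depends on the position parameters only through their order, and summation by parts bounds the regret by a nonnegative combination of regrets on prefixes of the list. Two obstacles keep us from applying this idea directly. The order of our positions is unknown, so each of two rankings has to be learned through the other. Moreover, items have different revenues, so the best order of the items depends on the optimal revenue, which is also unknown.

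This paper has three contributions. First, we propose `mnlSort`, which searches for the optimal revenue and solves a two-sided sorting problem for each guess. It takes $O(L)$ operations per customer. Second, we prove that its regret is $\tilde O(\sqrt{Lf^*n})$. This settles the open problem, and does so without the usual assumption that no item outweighs the option of not buying. Third, we show by a standard argument that the dependence on $L$, $f^*$, and $n$ is tight for every $K$.

Throughout, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The notation $\tilde O$ hides powers of $\log(Ln)$.

## 2. Background

There are $L\ge2$ *items* and $K\le L$ *positions*. Item $i$ has an *attraction* $w_i\ge0$ and a *revenue* $r_i\in[0,1]$. Position $k$ has an *effect* $v_k\ge0$. A *display* $A$ is a set of item-position pairs in which no item or position is repeated. A customer who sees $A$ buys the item of pair $(i,k)\in A$ with probability
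$$\frac{w_iv_k}{1+\sum_{(i',k')\in A}w_{i'}v_{k'}},$$
and buys nothing with the remaining probability. We write $f(A)$ for the expected revenue, $A^*$ for an optimal display, and $f^*=f(A^*)$.

Clearing the denominator gives a well-known linearization (Rusmevichientong et al., 2010; Abeliuk et al., 2016). For any $\lambda$,
$$f(A)\ge\lambda\iff\sum_{(i,k)\in A}(r_i-\lambda)\,w_iv_k\ge\lambda. \tag{1}$$
The sum is maximized by dropping the items with $r_i\le\lambda$, sorting the others by $(r_i-\lambda)w_i$, sorting the positions by $v_k$, and pairing the two lists in order.

## 3. Position-Aware MNL Bandits

Section 3.1 defines the learning problem, Section 3.2 relates it to sorting, and Section 3.3 gives the algorithm.

### 3.1 Setting

The agent knows $L$, $K$, the revenues $r$, and the horizon $n$. It knows nothing about $w$ and $v$. It shows a display $A_t$ to customer $t$ and observes the choice, which is independent of the past given $A_t$. Its *expected regret* is
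$$R(n)=nf^*-\mathbb E\Big[\sum_{t=1}^nf(A_t)\Big].$$
The problem of Chen et al. (2026) is the special case where all $w_i$ and $v_k$ lie in $(0,1]$.

### 3.2 Learning Without Estimating Position Effects

A good agent collects little information about $v$. As an example, let $L=K=2$, $r=(1,1)$, $w=(1,1/(4x))$, and $v=(1,x)$, where $x\in[1/2,2/3]$. The optimal display is $\{(1,1),(2,2)\}$, and the choices under it do not depend on $x$. Every other display loses a constant. So an agent with regret $O(\sqrt n)$ has only $O(\sqrt n)$ informative customers on average.

By (1), however, a revenue *target* $\lambda\le f^*$ can be reached from orders alone. Fix $\lambda\in[0,1]$ and add dummy positions $K+1,\dots,L$ with zero effect. For a perfect matching $M$ of items to positions, let
$$u_i=(r_i-\lambda)_+w_i,\qquad \mu(M)=\sum_{(i,k)\in M}u_iv_k,\qquad \mu^*=\max_M\mu(M).$$

We collect data in epochs, following Agrawal et al. (2019). To *play $M$ for an epoch*, display its pairs with $r_i>\lambda$ and $k\le K$ until some customer buys nothing. *Mark* each purchase of item $i$ independently with probability $r_i-\lambda$. The *count* $Y(i,k)$ of pair $(i,k)\in M$ is the number of marked purchases of $i$. The *surplus* $Z$ is the sum of $r_i-\lambda$ over all purchases in the epoch.

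**Lemma 1.** *If $\lambda\le f^*$, then $\mu^*\ge\lambda$. Given the past and $M$, the count $Y(i,k)$ is geometric on $\{0,1,\dots\}$ with mean $u_iv_k$, and*
$$Z\ge0,\qquad \mathbb E Z=\mu(M),\qquad \mathbb EZ^2\le\mu(M)+2\mu(M)^2 .$$

### 3.3 `mnlSort` Algorithm

The algorithm consists of three nested procedures. Their parameters are
$$\Lambda=\lceil\log_2(4Ln)\rceil,\quad \eta=\frac1{400\Lambda},\quad \delta_t=10\sqrt{\frac\Lambda t},\quad B=5\cdot10^7\Lambda^{5/2},\quad G=2B\sqrt L.$$

The innermost procedure, `Sort`, stores a ranking $\pi$ of the items and a ranking $\sigma$ of the positions. *Slot* $j\in[L]$ pairs item $\pi(j)$ with position $\sigma(j)$. We call the items and the positions the two *sides*, and their members *entries*. Each side has its own partition of the slots into intervals, called *blocks*.

> **Algorithm 1: `Sort`.** Start from arbitrary $\pi$ and $\sigma$. For $T=1,2,4,\dots$, *stage* $T$ consists of $4\Lambda$ *sweeps*. A sweep keeps $\pi$ and $\sigma$, resets both partitions to a single block, and runs $16\Lambda$ *levels*. The items are *active* in odd levels and the positions in even levels. A level proceeds as follows.
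>
> 1. Declare all blocks of the active side *open*.
> 2. For $t=1,\dots,T$:
>    - Take the stored pairing, shuffle the active entries of each open block uniformly at random, and play the result for one epoch. The shuffle is not stored.
>    - For each active entry $i$ of an open block, let $\hat z_i$ be the square root of the average count of its pairs in these $t$ epochs.
>    - *Stop* each open block in which $\delta_t\le\eta(\max\hat z-\min\hat z)$. It is no longer open, and it keeps its current $\hat z$ and $\delta=\delta_t$.
> 3. *Cut* each stopped block:
>    - Draw $\tau$ uniformly from the middle third of $[\min\hat z,\max\hat z]$.
>    - Call entry $i$ *high* if $\hat z_i>\tau+\delta$, and *low* if $\hat z_i<\tau-\delta$.
>    - While a low entry precedes a high entry, swap the two in the stored ranking.
>    - Split the block after its last high entry.

A stopped block has both high and low entries, so both of its parts are nonempty. A cut may misplace entries that are close to $\tau$. Because $\tau$ is random and each sweep starts from a single block, later sweeps can repair such errors.

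The next procedure tries to earn $\lambda$ per customer. Its first two steps deal with large weights.

> **Algorithm 2: `Run`$(\lambda)$.**
>
> 1. *Screening.* Play each of the $L$ cyclic matchings, which together cover all pairs, for $288\Lambda$ epochs.
> 2. If some pair had a positive count in at least $7/12$ of its epochs, play its cyclic matching from then on.
> 3. Otherwise, execute `Sort`.

The outermost procedure searches for $\sqrt{f^*}$. Every run starts afresh, and $S_t$ denotes the revenue from its first $t$ customers.

> **Algorithm 3: `mnlSort`.** Start with the interval $[x,x+g]=[0,1]$, and halt after $n$ customers in total.
>
> 1. While $g>G/\sqrt n$:
>    - Let $y=x+g/2$. Execute `Run`$(y^2)$ for $\lceil(8G/g)^2\rceil$ customers, but *abort* it as soon as $\sqrt{S_t}<y\sqrt t-G$.
>    - If it was aborted, replace the interval by $[x,y]$. Otherwise, replace it by $[y-g/4,\,x+g]$.
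> 2. Execute `Run`$(x^2)$ on the remaining customers.

An epoch takes $O(L)$ operations, plus $O(1)$ per customer. All cuts in a level take $O(L)$ operations together.

## 4. Analysis

Section 4.1 analyzes `Sort` for a fixed target. Section 4.2 uses this to bound the regret of `mnlSort`, and Section 4.3 gives the lower bound. The proofs of all lemmas are in Appendix A. We write $\zeta=(4Ln)^{-4}$, so that $e^{-4\Lambda}\le2^{-4\Lambda}\le\zeta$.

Fix $\lambda$. For the analysis only, label the items and positions so that $u_1\ge\dots\ge u_L$ and $v_1\ge\dots\ge v_L$, and set $u_{L+1}=v_{L+1}=0$. Katariya et al. (2016, Theorem 2) sum by parts over positions. We do so on both sides. A *layer* is a pair $(a,b)\in[L]^2$, and its weight is
$$c_{ab}=(u_a-u_{a+1})(v_b-v_{b+1})\ge0.$$
Let $I_a=\{j:\pi(j)\le a\}$ and $P_b=\{j:\sigma(j)\le b\}$ be the slots of the $a$ best items and of the $b$ best positions. With $m=\min\{a,b\}$, the *deficit* of the layer and the *total deficit* are
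$$d_{ab}=|[m]\setminus I_a|+|[m]\setminus P_b|,\qquad \Delta=\sum_{a,b}c_{ab}\,d_{ab}.$$

**Proposition 1.** *The stored pairing $M$ satisfies $\mu^*-\mu(M)\le\Delta\le2\mu^*$.*

*Proof.* Since $u_iv_k=\sum_{a\ge i,\,b\ge k}c_{ab}$, we have $\mu(M)=\sum_{a,b}c_{ab}|I_a\cap P_b|$. Each intersection has size at most $m$, with equality when both sides are sorted. Hence $\mu^*=\sum_{a,b}c_{ab}\min\{a,b\}$. The claim follows from $|I_a\cap P_b|\ge m-d_{ab}$ and $d_{ab}\le2m$. ∎

### 4.1 Fixed Target

In this section we assume $u_1v_1\le2$, which the screening will ensure, and we consider the first $n$ epochs of `Sort`. We state definitions for items. Those for positions are symmetric.

For an item block $X$ in an odd level, the *score* of its item $i$ and the *width* of the block are
$$z_i=\Big(\frac{u_i}{|X|}\sum_{j\in X}v_{\sigma(j)}\Big)^{1/2},\qquad W(X)=\Big(\max_{i\in\pi(X)}u_i-\min_{i\in\pi(X)}u_i\Big)\sum_{j\in X}v_{\sigma(j)}.$$
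While the block is open, the expected count of item $i$ is $z_i^2$. Any shuffle of the block changes $\mu$ by at most $W(X)$.

We say that $X$ is *mixed for $a$* if it holds both an item $i\le a$ and an item $i'>a$. Summation by parts gives
$$W(X)=\sum_{a,b}c_{ab}\,\mathbb 1\{X\text{ is mixed for }a\}\,|X\cap P_b|. \tag{2}$$

Let $\mathcal E$ be the event that, in every level and for every $t$, all entries of the blocks that are open in epoch $t$ satisfy $|\hat z_i-z_i|\le\delta_t$ after that epoch.

**Lemma 2.** *The event $\mathcal E$ has probability at least $1-2Ln\zeta$.*

The next lemma says that shuffling is cheap. It is essential that the bound involves $\mu^*$. With $K$ in its place, we would only recover the known rate $\sqrt{KLn}$.

**Lemma 3.** *Let $\beta=8000^2\Lambda^3$. On $\mathcal E$, the total width of the blocks that are open in epoch $t$ of a level is at most*
$$\varepsilon_t=2\sqrt{\beta L\mu^*/t}+\beta L/t.$$

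**Lemma 4.** *On $\mathcal E$, the following hold.*

*(i) No deficit $d_{ab}$ ever increases.*

*(ii) In a sweep, any chain of nested blocks of one side undergoes at most $2\Lambda$ cuts.*

*(iii) Suppose that a cut leaves an entry $i>a$ in the first part and an entry $i'\le a$ in the second. Then $|\tau-z^\circ|\le2\delta$, where $z^\circ$ is the least score among the entries of the block that are at most $a$.*

A partition *respects $a$* if no entry $i>a$ lies in an earlier block than an entry $i'\le a$. Such a partition has at most one block that is mixed for $a$.

Disorder among the items is invisible when they sit in weak positions, and the same holds with the sides exchanged. Our last lemma shows that a deficit cannot be invisible to both sides at once.

**Lemma 5.** *Let the item partition respect $a$ and the position partition respect $b$. Let $X$ and $X'$ be the corresponding mixed blocks, taken to be empty if they do not exist. Then*
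$$d_{ab}\le2\big(|X\cap P_b|+|X'\cap I_a|\big).$$

These lemmas yield the guarantee for `Sort`.

**Theorem 1.** *Let $u_1v_1\le2$, and let $M_1,M_2,\dots$ be the matchings played by* `Sort`. *With probability at least $1-3Ln\zeta$, for all $N\le n$,*
$$\sum_{e=1}^N\big(\mu^*-\mu(M_e)\big)\le B\sqrt{L\mu^*N}.$$

*Proof.* We first show that a sweep tends to contract $\Delta$, and then we sum over the stages.

*Layers that are hit.* Fix a sweep of stage $T$ that ends within $n$ epochs, and condition on the history before it. Let $\Delta^{\rm start}$ and $\Delta^{\rm end}$ be the total deficits at its two ends.

As long as the item partition respects $a$, the successive blocks that are mixed for $a$ form a nested chain. There is a similar chain for the positions and $b$. We say that layer $(a,b)$ is *hit* if $|\tau-z^\circ|\le2\delta$ in one of the first $2\Lambda$ cuts of either chain.

The value $z^\circ$ is determined before $\tau$ is drawn. By the stopping rule, $\tau$ is uniform on an interval of length at least $\delta/(3\eta)$. So each cut causes a hit with conditional probability at most $12\eta$, and the layer is hit with probability at most $48\Lambda\eta\le1/8$.

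Call the sweep *lucky* if the layers that are hit contribute at most $\Delta^{\rm start}/4$ to $\Delta^{\rm start}$. By Markov's inequality, this has conditional probability at least $1/2$. We have not used $\mathcal E$ so far.

*Layers that are not hit.* Assume $\mathcal E$. For an odd level $\ell$, let $N_\ell(a,b)$ be the sum of $|X\cap P_b|$ over the item blocks $X$ that are mixed for $a$ and open in epoch $T$. Define it symmetrically for even levels. By (2) and Lemma 3,
$$\sum_{a,b}c_{ab}N_\ell(a,b)\le\varepsilon_T. \tag{3}$$

Suppose that $(a,b)$ is not hit. Cutting an unmixed block preserves respect. So by Lemma 4(ii) and (iii), the partitions respect $a$ and $b$ during the whole sweep, and the two mixed blocks undergo at most $4\Lambda$ cuts in total.

Group the levels into $8\Lambda$ consecutive pairs. In at least $4\Lambda$ of them, neither mixed block is cut. During such a pair $(\ell,\ell+1)$, each mixed block stays open throughout its level. The sets $I_a$ and $P_b$ do not change, because swaps occur only in unmixed blocks. By Lemma 5 and Lemma 4(i),
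$$d_{ab}^{\rm end}\le2\big(N_\ell(a,b)+N_{\ell+1}(a,b)\big).$$
Averaging over these pairs gives $d_{ab}^{\rm end}\le\frac1{2\Lambda}\sum_{\ell=1}^{16\Lambda}N_\ell(a,b)$. By (3), the layers that are not hit contribute at most $8\varepsilon_T$ to $\Delta^{\rm end}$. The deficits of the other layers do not increase. Therefore, on $\mathcal E$, a lucky sweep satisfies
$$\Delta^{\rm end}\le\Delta^{\rm start}/4+8\varepsilon_T. \tag{4}$$

*Summation.* A stage has no lucky sweep with probability at most $2^{-4\Lambda}\le\zeta$. So with probability at least $1-3Ln\zeta$, the event $\mathcal E$ holds and every stage completed within $n$ epochs has a lucky sweep. We work on this event.

We claim that $\Delta\le32\varepsilon_T$ throughout stage $T$. For $T=1$, we have $\Delta\le2\mu^*\le4L\le\varepsilon_1$. If the claim holds for $T$, then (4) and Lemma 4(i) give $\Delta\le16\varepsilon_T\le32\varepsilon_{2T}$ from the end of that stage on.

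By Proposition 1 and Lemma 3, the matching $M$ played in epoch $t$ of a level satisfies $\mu^*-\mu(M)\le\Delta+\varepsilon_t\le33\varepsilon_t$. This gap is also at most $\mu^*$, and $\min\{\mu^*,33\beta L/t\}\le6\sqrt{\beta L\mu^*/t}$. Hence
$$\mu^*-\mu(M)\le72\sqrt{\beta L\mu^*/t}.$$

It remains to sum $t^{-1/2}$ over the first $N$ epochs. A stage has $J=64\Lambda^2$ levels. Let epoch $N$ lie in stage $T$. If $T=1$, the sum is $N\le\sqrt{JN}$. Otherwise $N\ge JT/2$, and the sum is at most $2J\sqrt T/(1-2^{-1/2})\le10\sqrt{JN}$. The theorem follows from $720\sqrt{\beta J}\le B$. ∎

### 4.2 General Upper Bound

We now allow arbitrary nonnegative weights and count customers instead of epochs. One further lemma is needed. It says that a run nearly meets any achievable target.

**Lemma 6.** *Let $\lambda\le f^*$. With probability at least $1-1/(2n^2)$, an uninterrupted* `Run`$(\lambda)$ *satisfies $\sqrt{S_t}\ge\sqrt{\lambda t}-G$ for all $t\le n$. For any $\lambda\in[0,1]$, with the same probability, it satisfies $\sqrt{S_t}\le\sqrt{f^*t}+G$ for all $t\le n$.*

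Our main result follows.

**Theorem 2.** *For any $K\le L$, any $r\in[0,1]^L$, and any nonnegative $w$ and $v$, the regret of* `mnlSort` *satisfies*
$$R(n)\le1600\,B\sqrt{Lf^*n}=O\big(\sqrt{Lf^*n}\,\log^{5/2}(Ln)\big).$$

*Proof.* At most $n$ runs are started. We apply Lemma 6 to each of them, conditionally on the history before it. With probability at least $1-1/n$, all of its applicable conclusions hold. We work on this event.

We first show that the interval always contains $\sqrt{f^*}$. If a run is aborted, then $y^2>f^*$ by the first bound in Lemma 6. If it is completed after $t\ge(8G/g)^2$ customers, then
$$y\sqrt t-G\le\sqrt{S_t}\le\sqrt{f^*t}+G,$$
and so $\sqrt{f^*}\ge y-g/4$.

Next, consider a run in the while loop that serves $t$ customers. It was not aborted earlier, so
$$\sqrt{S_t}\ge\sqrt{S_{t-1}}\ge y\sqrt{t-1}-G\ge y\sqrt t-G-1.$$
Since $\sqrt{f^*}\le y+g/2$ and $\sqrt t\le12G/g$, we get
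$$\sqrt{f^*t}-\sqrt{S_t}\le g\sqrt t/2+G+1\le8G.$$
The final run has $x^2\le f^*$, so the same difference is at most $g\sqrt n+G\le2G$. Therefore, every run satisfies
$$f^*t-S_t\le2\sqrt{f^*t}\,\big(\sqrt{f^*t}-\sqrt{S_t}\big)_+\le16G\sqrt{f^*t}.$$

In the while loop, $1/g$ grows by a factor of at least $4/3$ per run and stays below $\sqrt n/G$. Hence the values $\sqrt t\le12G/g$ sum to at most $48\sqrt n$. The final run adds at most $\sqrt n$. So the total revenue is at least $nf^*-784G\sqrt{f^*n}$.

The failure event adds at most $f^*$ to the expected regret. Substituting $G=2B\sqrt L$ completes the proof. ∎

### 4.3 Lower Bound

A lower bound of $\Omega(\sqrt{Ln})$ is known for equal position effects and $K\le L/4$ (Chen & Wang, 2018). The classical argument of Auer et al. (2002) gives a version that covers every $K$ and shows the dependence on $f^*$.

**Theorem 3.** *For any $K\le L$, $n\ge1$, $\varphi\in(0,1]$, and any algorithm, there is an instance with $w_i,v_k\in[0,1]$ and $f^*\le\varphi$ on which*
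$$R(n)\ge\tfrac1{32}\min\{\varphi n,\sqrt{L\varphi n}\}.$$

*Proof.* Let all revenues be $1$ and let $v=(1,0,\dots,0)$. Only the item $i$ in position $1$ matters, and it is bought with probability $w_i/(1+w_i)$. This can be any number in $[0,1/2]$.

Set $p=\varphi/4$ and $\gamma=\min\{p,\sqrt{pL/(16n)}\}$. In instance $0$, all purchase probabilities equal $p$. In instance $i\in[L]$, that of item $i$ is raised to $p+\gamma$. Let $N_i$ be the number of customers who see item $i$ in position $1$.

The Bernoulli divergence satisfies $D_{\rm KL}(p\,\|\,p+\gamma)\le2\gamma^2/p$. By the chain rule and Pinsker's inequality,
$$\mathbb E_iN_i\le\mathbb E_0N_i+n\sqrt{\gamma^2\,\mathbb E_0N_i/p}.$$
We average over $i$, and use $\sum_iN_i\le n$ and Jensen's inequality, to get
$$\frac1L\sum_i\mathbb E_iN_i\le\frac nL+n\sqrt{\frac{\gamma^2n}{pL}}\le\frac{3n}4.$$
The regret in instance $i$ is at least $\gamma(n-\mathbb E_iN_i)$. So it is at least $\gamma n/4$ for some $i$, which implies the claim. ∎

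For fixed $n$, the regret of an algorithm is continuous in $v$. Thus the theorem also holds for strictly positive effects, with any smaller constant.

### 4.4 Discussion

Every algorithm satisfies $R(n)\le f^*n$. So Theorems 2 and 3 show that the minimax regret over the instances with $f^*\le\varphi$ is
$$\tilde\Theta\big(\min\{\varphi n,\sqrt{L\varphi n}\}\big)$$
for all $K$, $L$, and $n$. At $\varphi=1$, this is the rate for known position effects. Not knowing them, or even their order, therefore costs at most a polylogarithmic factor. The upper bound has no additive term and does not depend on the smallest or the largest weight.

The product structure cannot simply be dropped. With unrelated weights for all item-position pairs, the minimax regret is $\tilde\Theta(\sqrt{KLn})$ (Chen et al., 2026).

Theorem 2 extends to pricing with a known price response. Suppose that each item can be offered under finitely many options, each with a known revenue $r\in[0,1]$ and a known multiplier $q$ of its attraction. In `Run`$(\lambda)$, offer each item under an option that maximizes $(r-\lambda)_+q$. Lemma 1 still holds, and the rest of the proof is unchanged.

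Our result concerns rates. The constants are large, and the bound improves on $\tilde O(\sqrt{KLn})$ only when $K$ exceeds a constant times a power of $\log(Ln)$. We have not evaluated the algorithm empirically.

## 5. Related Work

The closest work is on *MNL bandits with position effects*. Grant & Leslie (2023) study equal revenues and obtain $\tilde O(K^2\sqrt{Ln})$ regret when the effects are unknown. Luo et al. (2025) allow general revenues. They obtain $\tilde O(\sqrt{KLn})$ for known effects and give a heuristic for unknown ones. Chen et al. (2026) obtain $\tilde O(\sqrt{Ln})$ for known effects and $\tilde O(\sqrt{KLn})$ for unknown ones.

From *MNL bandits without positions* we borrow two tools. Epochs with geometric counts are due to Agrawal et al. (2019). A search over revenue levels was used by Chen et al. (2021) for assortments of unrestricted size, where each level determines a single assortment. In our problem, each level leaves a learning problem of its own. Agrawal et al. (2019) and Saha & Gaillard (2024) also consider items that outweigh the option of not buying.

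Our approach comes from *learning to rank*. The sufficiency of orders and the decomposition over prefixes are from Katariya et al. (2016), who assume that the order of the positions is known. Shuffling a block so that its items face the same position bias is the basis of `BatchRank` (Zoghi et al., 2017) and `TopRank` (Lattimore et al., 2018). Both assume a known order of the positions and maximize clicks.

`Sort` is related to *rank-one bandits*, where a single pair (Katariya et al., 2017) or a whole matching (Sentenac et al., 2021) is played. Sentenac et al. (2021) split a cluster once confidence intervals separate it, and prove gap-dependent bounds. Such a separation need not exist in a wide block, which is why we cut at a random threshold. Random thresholds are a familiar device in the partitioning of metric spaces (Bartal, 1996).

## 6. Conclusions

We determine the minimax regret of MNL bandits with unknown multiplicative position effects, up to a factor of $\log^{5/2}(Ln)$. For a fixed revenue target, the agent only needs to order the items and the positions. A decomposition over pairs of prefixes shows that the two orders can be learned through each other, with no dependence on the number of positions.

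Several questions remain. We do not know whether any logarithmic factor is necessary, or whether a practical algorithm attains our rate. It is also natural to allow a few categories of items, each with its own position effects. The best display then depends on more than two orders, and our analysis does not apply.

## References

- Abeliuk, A., Berbeglia, G., Cebrian, M., and Van Hentenryck, P. Assortment optimization under a multinomial logit model with position bias and social influence. *4OR*, 2016.
- Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
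- Chen, X., Dai, S., Lyu, J., and Zhou, Y. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.
- Chen, X. and Wang, Y. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.
- Chen, X., Wang, Y., and Zhou, Y. Optimal policy for dynamic assortment planning under multinomial logit models. *Mathematics of Operations Research*, 2021.
- Grant, J. and Leslie, D. Learning to rank under multinomial logit choice. *JMLR*, 2023.
- Katariya, S., Kveton, B., Szepesvári, C., and Wen, Z. DCM bandits: Learning to rank with multiple clicks. *ICML*, 2016.
- Katariya, S., Kveton, B., Szepesvári, C., Vernade, C., and Wen, Z. Stochastic rank-1 bandits. *AISTATS*, 2017.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
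- Luo, Y., Sun, W. W., and Liu, Y. Rate-optimal online learning for dynamic assortment selection with positioning. *Operations Research*, 2025.
- Rusmevichientong, P., Shen, Z.-J. M., and Shmoys, D. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 2010.
- Saha, A. and Gaillard, P. Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. Preprint, 2024.
- Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.
- Zoghi, M., Tunys, T., Ghavamzadeh, M., Kveton, B., Szepesvári, C., and Wen, Z. Online learning to rank in stochastic click models. *ICML*, 2017.

## Appendix A. Proofs

### Proof of Lemma 1

Let $\lambda\le f^*$, and extend $A^*$ to a perfect matching $M$. By (1),
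$$\mu(M)\ge\sum_{(i,k)\in A^*}(r_i-\lambda)w_iv_k\ge\lambda.$$

Now consider an epoch. A pair that is not displayed has $Y(i,k)=0=u_iv_k$. For a displayed pair, disregard all outcomes except a marked purchase of $i$ and no purchase. The odds of these two outcomes are $u_iv_k:1$. So $Y(i,k)$ is geometric with mean $u_iv_k$.

Similarly, the number $C$ of all purchases is geometric, and its mean $\alpha$ is the total displayed weight. Hence $\mathbb E[C(C-1)]=2\alpha^2$. If $\alpha=0$, the remaining claims are trivial. Otherwise, $Z$ is a sum of $C$ i.i.d. variables $\xi\in[0,1]$ that are independent of $C$ and have mean $\mu(M)/\alpha$. Thus $\mathbb EZ=\mu(M)$ and
$$\mathbb EZ^2=\alpha\,\mathbb E\xi^2+2\alpha^2(\mathbb E\xi)^2\le\mu(M)+2\mu(M)^2.\qquad∎$$

### Proof of Lemma 2

We start with a concentration bound. Let $x\ge0$, and let $Y_1,\dots,Y_t$ be nonnegative variables with average $\bar Y$ such that
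$$\mathbb E[e^{sY_e}\mid Y_1,\dots,Y_{e-1}]\le\exp\big(x(s+5s^2)\big)\quad\text{for }|s|\le1/8. \tag{5}$$
Take $s=\min\{1/8,\sqrt{4\Lambda/(5tx)}\}$. By Chernoff's method, each of $\bar Y-x$ and $x-\bar Y$ exceeds $5sx+4\Lambda/(st)$ with probability at most $e^{-4\Lambda}$. This threshold equals $\sqrt{80x\Lambda/t}$ if $s<1/8$, and it is at most $64\Lambda/t$ otherwise. We also have
$$|\sqrt{\bar Y}-\sqrt x|\le\min\big\{|\bar Y-x|/\sqrt x,\ |\bar Y-x|^{1/2}\big\}.$$
Therefore,
$$\mathbb P\big(\sqrt{\bar Y}>\sqrt x+\delta_t\big)\le\zeta,\qquad \mathbb P\big(\sqrt{\bar Y}<\sqrt x-\delta_t\big)\le\zeta. \tag{6}$$
The first bound needs (5) only for $s\ge0$.

Next, let $Y$ be geometric with mean $\alpha\le2$, let $|s|\le1/8$, and put $h=\alpha(e^s-1)$. Then $|h|\le1.07\alpha|s|\le0.27$ and $h\le\alpha(s+s^2)$. So
$$\mathbb Ee^{sY}=\frac1{1-h}=1+h+\frac{h^2}{1-h}\le1+\alpha(s+5s^2).$$
This bound is affine in $\alpha$, so it also holds for a mixture of such variables, with $\alpha$ equal to the mean of the mixture.

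Condition on the history before a level. While the block of entry $i$ is open, its partner in each epoch is uniform over the slots of the block, and the other side does not change. Thus its counts satisfy (5) with $x=z_i^2$. After the block stops, extend the sequence by independent draws from the same distribution. Now apply (6), and take a union bound over $n$ epochs and $L$ entries. ∎

### Proof of Lemma 3

Let block $X$ be open in epoch $t$, and let $D=z_{\max}-z_{\min}$ be the range of its scores. If $t\ge2$, the block did not stop after epoch $t-1$. So on $\mathcal E$,
$$D\le(1/\eta+2)\,\delta_{t-1}\le2\delta_t/\eta=\sqrt{\beta/t}.$$
The same bound holds for $t=1$, because $D\le\sqrt2$.

Let $V(X)$ be the sum of $z_i^2$ over the entries of the block. Then $V(X)\ge|X|z_{\min}^2$, and
$$W(X)=|X|\,D\,(2z_{\min}+D)\le2\sqrt{\beta|X|V(X)/t}+\beta|X|/t.$$
The quantity $V(X)$ is the expected contribution of the slots in $X$ to $\mu$ under a uniform shuffle. Hence $\sum_XV(X)\le\mu^*$. Since also $\sum_X|X|\le L$, the Cauchy–Schwarz inequality gives the claim. ∎

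### Proof of Lemma 4

Consider a cut on $\mathcal E$. A high entry has $z_i>\tau$, and a low entry has $z_i<\tau$. The first part contains no low entry, and the second contains no high entry. Therefore,
$$z_i\ge\tau-2\delta\ \text{ in the first part},\qquad z_i\le\tau+2\delta\ \text{ in the second part}. \tag{7}$$
Also note that the scores in a block are nonincreasing in the label.

(i) Every swap moves a smaller label to an earlier slot and a larger label to a later slot. This cannot decrease $|[m]\cap I_a|$ or $|[m]\cap P_b|$ for any $m$, $a$, and $b$. The stored rankings change only through swaps.

(ii) By symmetry, consider items. Define the *spread* of a block as the range of $\sqrt{u_iv_1}$ over its items. It is at most $\sqrt2$. The scores equal these numbers times a common factor in $[0,1]$.

Let $D$ and $\hat D$ be the ranges of $z$ and $\hat z$ in a stopped block. Then $|D-\hat D|\le2\delta$ and $\delta\le\eta\hat D$. So the spread of the block is at least
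$$D\ge(1/\eta-2)\,\delta\ge10/\sqrt n.$$
Moreover, since $\eta\le1/42$,
$$\tau-2\delta\ge z_{\min}+\hat D/3-3\delta\ge z_{\min}+\frac{1/3-3\eta}{1+2\eta}\,D\ge z_{\min}+D/4.$$
In the same way, $\tau+2\delta\le z_{\max}-D/4$. By (7), the spread of each part is at most $3/4$ of the spread of the block.

The spread does not depend on $\sigma$, so these reductions accumulate across levels. If a chain has a $k$-th cut, then $\sqrt2\,(3/4)^{k-1}\ge10/\sqrt n$. This implies $k\le2\Lambda$.

(iii) By (7), $\tau-2\delta\le z_i\le z^\circ\le z_{i'}\le\tau+2\delta$. ∎

### Proof of Lemma 5

Write $X=(p,q]$ as an interval of slots, with $p=q=a$ if there is no mixed block. Since the partition respects $a$, we have $[p]\subseteq I_a\subseteq[q]$. In the same way, write $X'=(p',q']$ with $[p']\subseteq P_b\subseteq[q']$. Let $h=\min\{p,p'\}$ and $m=\min\{a,b\}$. Then $h\le m$ and $d_{ab}\le2(m-h)$.

By symmetry, assume that $q\le q'$. Exactly $a-h\ge m-h$ slots $j\in I_a$ satisfy $j>h$, and each of them satisfies $j\le q\le q'$. There are two cases.

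- If $j>p'$, then $j\in X'\cap I_a$.
- If $j\le p'$, then $h<p'$ and so $h=p$. Hence $j\in X\cap P_b$.

Thus $|X\cap P_b|+|X'\cap I_a|\ge m-h$. ∎

### Proof of Lemma 6

*Upper bound.* The revenue from a customer lies in $[0,1]$, and its conditional mean is at most $f^*$. So the revenues satisfy (5) with $x=f^*$ for $s\ge0$. By (6) and a union bound, $\sqrt{S_t}\le\sqrt{f^*t}+10\sqrt\Lambda$ for all $t\le n$, except with probability $n\zeta\le1/(2n^2)$. Finally, $10\sqrt\Lambda\le G$.

*Lower bound.* The count of pair $(i,k)$ is positive with probability $u_iv_k/(1+u_iv_k)$. By Hoeffding's inequality, all screening frequencies are within $1/12$ of these probabilities, except with probability $2L^2\zeta$. Condition on a screening where this holds. There are two cases.

- If the run commits to a matching $M$, then some pair of $M$ has $u_iv_k\ge1$. We set $\nu=\mu(M)$, so that $\nu\ge1\ge\lambda$.
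- Otherwise, all pairs have $u_iv_k\le2$ and Theorem 1 applies. We set $\nu=\mu^*$, so that $\nu\ge\lambda$ by Lemma 1.

Number the epochs after the screening by $e=1,2,\dots$ In both cases $\mu(M_e)\le\nu$. Moreover, except with probability $3Ln\zeta$,
$$\sum_{e\le N}\mu(M_e)\ge\nu N-B\sqrt{L\nu N}\qquad\text{for all }N\le n.$$

Let $\bar\nu=\max\{\nu,1\}$ and $\underline\nu=\min\{\nu,1\}$. Then $\nu=\bar\nu\,\underline\nu$ and $\underline\nu\ge\lambda$. By Lemma 1, $Z_e\ge0$ and its conditional second moment is at most $3\nu\bar\nu$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have for all $s\ge0$
$$\mathbb E\big[e^{-s(Z_e-\mu(M_e))}\,\big|\,\text{past},M_e\big]\le e^{3\nu\bar\nu s^2/2}.$$
By Chernoff's method, $\sum_{e\le N}(Z_e-\mu(M_e))\ge-\sqrt{24\Lambda\nu\bar\nu N}$ for all $N\le n$, except with probability $n\zeta$. With $G_0=B\sqrt L+\sqrt{24\Lambda}$, the two bounds give
$$\sum_{e\le N}Z_e\ge\bar\nu\,\big(\underline\nu N-G_0\sqrt{\underline\nu N}\big).$$
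The left side is nonnegative, $\bar\nu\ge1$, and the function $x\mapsto(x-G_0\sqrt x)_+$ is nondecreasing. Hence
$$\sum_{e\le N}(Z_e-\lambda)\ge-G_0\sqrt{\lambda N}\qquad\text{for all }N\le n. \tag{8}$$

Now we split $S_t-\lambda t$ by epochs. A completed epoch contributes $Z-\lambda\ge-\lambda$. An unfinished epoch contributes a nonnegative amount, because all displayed items have $r_i>\lambda$. At most $t$ epochs are completed. So the screening contributes at least
$$-\lambda\min\{t,288\Lambda L\}\ge-\sqrt{288\Lambda L}\,\sqrt{\lambda t},$$
and by (8) the later epochs contribute at least $-G_0\sqrt{\lambda t}$.

Since $G_0+\sqrt{288\Lambda L}\le G$, we obtain $S_t\ge\lambda t-G\sqrt{\lambda t}$. If $\sqrt{\lambda t}\ge G$, the right side is at least $(\sqrt{\lambda t}-G)^2$, which is the claim. Otherwise the claim is trivial. The total failure probability is at most $(2L^2+3Ln+n)\,\zeta\le1/(2n^2)$. ∎
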